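\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Separable priors with exponential diagonals: the probability of positive-definiteness for every sparsity pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many priors for precision matrices draw exponential diagonal entries and independent sparse off-diagonal entries, and then condition on positive-definiteness. The effect of conditioning is governed by the probability $c_z$ that a draw with sparsity pattern $z$ is positive-definite. Carter and Rossell bounded $c_z$ from below. We replace their bound by an inequality that is an equality on all forests, and we find the exact threshold. If $z$ has $m\to\infty$ edges and $r$ is the ratio of the off-diagonal standard deviation to the diagonal mean, then $c_z\to e^{-\lambda}$ when $r^2m\log m\to\lambda$. In dimension $k$, this enlarges the admissible range of $r$ by a factor of at least $\sqrt k$. Our main theorem also covers the region beyond the threshold. For Gaussian off-diagonal entries it gives $\log c_z$ as an explicit function of the degrees of $z$, with a relative error that vanishes as $r\to0$, uniformly over all dimensions and patterns.
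\end{abstract}

Bayesian graphical modelling requires a prior on a $k\times k$ positive-definite matrix $\Theta=(\theta_{ij})$ and on the pattern $z$ of its non-zero off-diagonal entries. A common construction starts from a \emph{separable} distribution $p(\Theta\mid z)$, under which the entries on and above the diagonal are independent, and sets
\[
p^+(\Theta,z)=\frac{p(\Theta\mid z)\,p(z)\,\I(\Theta\succ0)}{c},
\qquad c_z=\PP_p(\Theta\succ0\mid z),\qquad c=\sum_z c_z\,p(z).
\]
The diagonal is usually exponential, as in \citet{wang12,wang15} and \citet{gan}. Unless we say otherwise, we therefore assume that given $z$,
\begin{equation}\label{eq:model}
\theta_{ii}\sim\mathrm{Exp}(1/\mu),\qquad \theta_{ij}=\sigma z_{ij}\xi_{ij}\quad(i<j),
\end{equation}
where the $\xi_{ij}$ are independent copies of a variable $\xi$ with mean zero and variance one. The law of $\sigma\xi$ is called the slab. The two scales enter $c_z$ only through $r=\sigma/\mu$.

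\citet{cr} showed why these constants matter. The total variation (TV) distance between $p^+$ and $p$ is $1-c$, and the truncation changes the prior on patterns to $p^+(z)\propto c_zp(z)$. For \eqref{eq:model} with a Gaussian slab and a pattern of maximum degree $d_z$, their Theorem 3(iii) gives
\begin{equation}\label{eq:cr}
c_z\ \ge\ 1-\sqrt2\,kr\sqrt{d_z}\left[\sqrt{\log\frac{2\sqrt2}{r\sqrt{d_z}}}+1\right]
\qquad\text{if } r\sqrt{d_z}\le2\sqrt2 .
\end{equation}
The right side tends to one when $r=o(1/(k\sqrt{d_z\log k}))$. For dense matrices, their Theorem 2 gives $c\to1$ if $r\ll k^{-3/2}$ and $c\to0$ if $r\gg k^{-1/2}\log k$, and leaves the range in between open.

General random matrix theory goes part of the way further. The inequalities of \citet{bvh} sharpen the norm estimate behind \eqref{eq:cr}, and are well suited to fixed diagonals. \citet[Corollary 1.4]{lvhy} compare the norm of a Gaussian matrix with its largest row norm. Applied conditionally on the diagonal, their result can be used to find the order of the threshold for a Gaussian slab. It involves unspecified constants, however, and gives no lower bound on $c_z$ once $c_z$ is small. Finer results on the extreme eigenvalues of a Wigner matrix plus a diagonal, such as \citet{ls} and \citet{mm}, concern dense matrices. We know of no earlier result that determines $c_z$ or $\log c_z$ asymptotically for general patterns.

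We make three contributions. First, we prove that for symmetric slabs $c_z$ is at least the product, over the edges of $z$, of the probabilities that the corresponding $2\times2$ minors are positive, with equality for forests. Second, for any slab of finite variance we show that $c_z=\exp\{-m_zr^2\log(1/r^2)\}+o(1)$ as $r\to0$, where $m_z$ is the number of edges. Third, and this is our main result, for a Gaussian slab we prove that
\[
\log c_z=(1+o(1))\left[\sum_{i=1}^k\log\left\{2r\sqrt{d_i}\,K_1\big(2r\sqrt{d_i}\big)\right\}
+r^2\sum_{ij\in z}\log\left(1+\frac1{r^2d_id_j}\right)\right]
\]
as $r\to0$. Here $d_i$ is the degree of $i$ and $K_1$ is a modified Bessel function. The error is uniform in $k$ and $z$, so the degrees may be arbitrarily large and unequal, and $c_z$ may be arbitrarily small.

Section \ref{sec:char} studies the effect of adding one edge, and derives the product inequality and its consequences for the margins of $p^+$. Section \ref{sec:control} finds the threshold. Section \ref{sec:beyond} presents the main theorem, and Section \ref{sec:disc} discusses its scope. The appendix contains the proofs.

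{\bf Notation.}
We identify $z$ with a graph on $\{1,\dots,k\}$. We write $ij\in z$ or $j\sim i$ for an edge, and $z+ij$ for the pattern with one edge added. Sums over $ij\in z$ count each edge once. The margins of $\theta_{ij}$ under $p$ and $p^+$ are $\pi_{ij}$ and $\pi^+_{ij}$, and $KL$ is the Kullback--Leibler divergence. We put $L=\log(1/r^2)$ and
\begin{equation}\label{eq:h}
h(x)=\int_0^\infty e^{-s-x^2/s}\,ds=2|x|K_1(2|x|),\qquad f(v)=-\log h(\sqrt v),
\end{equation}
with $h(0)=1$. Thus $h(x)$ is the probability that the product of two independent $\mathrm{Exp}(1)$ variables exceeds $x^2$.

\section{Characterising $c_z$}\label{sec:char}

Proposition 7 of \citet{cr} states that, for Gaussian scale mixtures, the expected smallest eigenvalue of $\Theta$ decreases as edges are added. This led them to expect that $c_z$ decreases too. Proposition \ref{prop:mono} proves this for any diagonal. Unimodal distributions are allowed to have an atom at zero.

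\begin{proposition}\label{prop:mono}
Let the off-diagonal entries be independent, symmetric and unimodal. Let the diagonal be independent of them and otherwise arbitrary. Then $c_{ij}(x)=\PP_p(\Theta\succ0\mid\theta_{ij}=x)$ is even and non-increasing in $|x|$. In particular, for symmetric unimodal slabs, $c_{z'}\le c_z$ whenever $z\subseteq z'$.
\end{proposition}

When the diagonal is exponential there is a bound in the other direction. Adding an edge to a pattern never costs more than adding it to the empty pattern.

\begin{theorem}\label{thm:product}
Let the diagonal entries be exponential with arbitrary means, and let each edge have an arbitrary symmetric slab, all entries being independent. Put $\kappa_{ij}=\PP_p(\theta_{ij}^2<\theta_{ii}\theta_{jj}\mid z_{ij}=1)$. For every $z$ and every $ij\notin z$,
\[
c_{z+ij}\ge\kappa_{ij}\,c_z,
\]
with equality if $i$ and $j$ lie in different components of $z$. Hence $c_z\ge\prod_{ij\in z}\kappa_{ij}$, with equality if $z$ is a forest. In particular, under \eqref{eq:model} with a symmetric slab, $\kappa_{ij}\ge h(r)$ and
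\begin{equation}\label{eq:explicit}
c_z\ \ge\ h(r)^{m_z}\ \ge\ 1-m_zr^2\log(1+2/r^2).
\end{equation}
\end{theorem}

\begin{example}
Take the complete pattern with $k=200$ and a Gaussian slab, and suppose that we want $c\ge0.95$. The bound \eqref{eq:cr} guarantees this for $r$ up to about $2.9\times10^{-6}$. The bound \eqref{eq:explicit} guarantees it for $r=3.8\times10^{-4}$, about 130 times larger. It applies equally to the Laplace slab of \citet{wang12}.
\end{example}

For symmetric unimodal slabs the two results give $\kappa_{ij}\le c_{z+ij}/c_z\le1$. This ratio is the factor by which the truncation multiplies the prior odds of $z+ij$ against $z$, so the distortion of a single edge is bounded independently of $k$.

\begin{corollary}\label{cor:margins}
Assume \eqref{eq:model} with a symmetric unimodal slab, and let the $z_{ij}$ be independent $\mathrm{Bern}(\eta)$ variables under $p$, where $0<\eta\le1$. For every $k$,
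\[
\mathrm{TV}(\pi_{ij}^+,\pi_{ij})\le\eta\,r^2\log(1+2/r^2),
\qquad h(r)\,\eta\le\PP_{p^+}(z_{ij}=1)\le\eta .
\]
\end{corollary}

The off-diagonal margins are therefore preserved whenever $r\to0$, however slowly. Corollary 4(iii) of \citet{cr} reaches this conclusion for $r$ at most of order $1/(k\sqrt{\bar d\log k})$, where $\bar d$ bounds the degrees.

\section{Controlling $c_z$}\label{sec:control}

We now determine when $c_z$ is close to one. Theorem \ref{thm:limit} shows that, in the limit, the pattern matters only through its number of edges. The slab need not be symmetric or have a fourth moment.

\begin{theorem}\label{thm:limit}
Assume \eqref{eq:model}, with any fixed law of $\xi$ having mean zero and variance one. Then
\[
\lim_{r\to0}\ \sup_{k,\,z}\ \left|c_z-\exp\{-m_zr^2\log(1/r^2)\}\right|=0 .
\]
\end{theorem}

\begin{corollary}\label{cor:threshold}
In the setting of Theorem \ref{thm:limit}, let $m\to\infty$ and $r^2m\log m\to\lambda\in[0,\infty]$.
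\begin{enumerate}
\item[(i)] For any patterns $z$ with $m$ edges, $c_z\to e^{-\lambda}$.
\item[(ii)] If the $z_{ij}$ are independent $\mathrm{Bern}(\eta_k)$ and $m=\eta_kk(k-1)/2$, then $c\to e^{-\lambda}$.
\end{enumerate}
\end{corollary}

Thus, when $m_z\to\infty$, the condition $r=o(1/\sqrt{m_z\log m_z})$ is necessary and sufficient for $c_z\to1$. Since $m_z\log m_z\le kd_z\log k$, it allows values of $r$ at least $\sqrt k$ times larger than \eqref{eq:cr} does, whatever the pattern. Part (ii) only needs the expected number of edges to diverge, whereas Corollary 6 of \citet{cr} assumes $\eta_k\gg k^{-1/3}$.

\begin{example}
For dense matrices $m\log m\sim k^2\log k$. Hence $c\to e^{-x^2}$ when $rk\sqrt{\log k}\to x$, which closes the gap between $k^{-3/2}$ and $k^{-1/2}\log k$. In simulations with $k\le200$, \citet[Example 2]{cr} found that $c$ was not close to one for $r=k^{-5/4}$, $k^{-9/8}$ and $k^{-1}$. The limit is in fact one in the first two cases and zero in the third. Convergence is slow: for $r=k^{-9/8}$, the exponent in Theorem \ref{thm:limit} is still about $1.6$ at $k=200$.
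\end{example}

\section{Beyond the threshold}\label{sec:beyond}

Once $c_z$ is small, Theorem \ref{thm:limit} no longer describes its size. The size still matters, because $-\log c_z$ is the penalty that the truncation adds to the pattern $z$. Our main theorem gives this penalty to leading order. Define
\begin{equation}\label{eq:Psi}
\Psi_z=\sum_{i=1}^kf(r^2d_i)-r^2\sum_{ij\in z}\log\left(1+\frac1{r^2d_id_j}\right).
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} with a Gaussian slab. There are absolute constants $C$ and $r_0>0$ such that, for every $r\le r_0$, every $k$ and every pattern $z$,
\[
\left|\log c_z+\Psi_z\right|\ \le\ C\,\frac{\log L}{L}\,\Psi_z,\qquad L=\log(1/r^2).
\]
\end{theorem}

In particular, two patterns with the same degrees on their edges receive asymptotically the same penalty, regardless of their cycles or cliques.

\begin{example}
Let $z$ be $d$-regular, which includes the dense case $d=k-1$, and let $r\to0$. Then
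\[
-\frac1k\log c_z\ \sim\
\begin{cases}
r^2d\,\log(1/r) & \text{if } d\le 1/r,\\
r^2d\,\log\{1/(r^2d)\} & \text{if } 1/r\le d\ll1/r^2,\\
-\log\{2\sqrt v\,K_1(2\sqrt v)\} & \text{if } r^2d\to v\in(0,\infty),\\
2r\sqrt d & \text{if } d\gg1/r^2 .
\end{cases}
\]
In the first regime Theorem \ref{thm:product} is sharp on the logarithmic scale. In the last, the penalty equals the cost of requiring every diagonal entry to exceed $2\sigma\sqrt d$, the edge of the semicircle law.
\end{example}

The proof separates the edges according to whether $r^2d_id_j$ is large, roughly speaking. Where it is not, each edge costs about $r^2L$. Where it is, the cost attaches to the vertices and is given by $f$. One half of the latter statement follows from the next inequality, which holds for every $r$. An empty maximum is zero.

\begin{proposition}\label{prop:interp}
Assume \eqref{eq:model} with a Gaussian slab. For all $r>0$, all $z$ and all $\epsilon_1,\dots,\epsilon_k>0$,
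\[
-\log c_z\le\sum_{i=1}^kf(r^2d_i+\epsilon_i)+\frac54\sum_{i=1}^k\max_{j\sim i}\frac{r^2}{\epsilon_j}.
\]
In particular, $-\log c_z\le2r\sum_i\sqrt{d_i+1}+5k/4$.
\end{proposition}

For dense matrices, Proposition 4 of \citet{cr} gives $KL(\pi_{ij}^+\,\|\,\pi_{ij})\le-2\log c/\{k(k-1)\}$. Proposition \ref{prop:interp} then shows that Gaussian off-diagonal margins are preserved whenever $r=o(\sqrt k)$. This includes hyper-parameters that stay fixed as $k$ grows.

Several tools in the proofs have precedents. Eliminating the two ends of an edge last is the standard way to compare $G$-Wishart normalising constants \citep{lmm}. The conditional law of a row under $p^+$ underlies the Gibbs samplers of \citet{wang12,wang15}. Proposition \ref{prop:interp} combines the barrier function of \citet{bss} with an interpolation in the style of \citet{guerra}. Smooth barriers have recently been used to bound Gaussian matrix small-ball probabilities by \citet{as} and \citet{bk}. For the matching upper bound on $c_z$ we condition on side information of low entropy, an idea used for mean-field approximations by \citet{montanari} and \citet{eldan}.

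\section{Discussion}\label{sec:disc}

Our results separate two goals in choosing $r$. Keeping the whole prior close to its untruncated version requires $r^2m\log m\to0$, where $m$ is the expected number of edges. Keeping the off-diagonal margins and inclusion probabilities close requires only $r\to0$, for symmetric unimodal slabs. In between, the truncation acts as a penalty on patterns, which \eqref{eq:Psi} describes in the Gaussian case.

The relative error in Theorem \ref{thm:main} decays slowly, and we have not optimised its constant. The theorem should therefore not be used to approximate $c_z$ itself when $\Psi_z$ is large. The inequalities in Theorem \ref{thm:product}, Corollary \ref{cor:margins} and Proposition \ref{prop:interp} are explicit and can be used at any $k$. Apart from Proposition \ref{prop:mono}, our arguments rely on the lack of memory of the exponential distribution, and they do not sharpen the bounds of \citet{cr} for fixed diagonals. We leave open the analogues of Theorem \ref{thm:main} for Gamma diagonals and for non-Gaussian slabs.

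\appendix

\section{Section \ref{sec:char} proofs}

If $\theta_{ii}$ has mean $\mu_i$, dividing each $\theta_{ij}$ by $\sqrt{\mu_i\mu_j}$ preserves positive-definiteness. We therefore take all exponential diagonals to be $\mathrm{Exp}(1)$. Under \eqref{eq:model} the slab then has variance $t=r^2$, and $L=\log(1/t)$. Throughout the appendix, $C$ and the constants in $O(\cdot)$ are absolute, and ``$t$ is small'' means that $t$ is below an absolute constant. We write $\E_z$ and $\E_z^+$ for expectation given $z$ before and after truncation. The principal submatrix on a set $R$ is $\Theta_R$, the one omitting $i$ is $\Theta_{-i}$, and $\log_+=\max(\log,0)$.

\subsection{Auxiliary results}

A variable $s\sim\mathrm{Exp}(1)$ stochastically dominates a uniform variable on $(0,1)$, so
\begin{equation}\label{eq:inv}
\E\,\frac1{s+b}\le\log(1+1/b)\qquad(b>0).
\end{equation}

\begin{lemma}\label{lem:h}
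The functions in \eqref{eq:h} have the following properties.
\begin{enumerate}
\item[(a)] $e^{-2|x|}\le h(x)\le1$ and $1-h(x)\le x^2\log(1+2/x^2)$.
\item[(b)] $h'$ is absolutely continuous and $-h''(x)=2\log_+(x^{-2})+O(1)$ for $x\ne0$.
\item[(c)] $f$ is increasing and concave, with $f(0)=0$. For $v>0$, both $f'(v)$ and $f(v)/v$ equal $\log_+(1/v)+O(1)$, and $\min(v,\sqrt v)\le Cf(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restricting the integral in \eqref{eq:h} to $s\ge|x|$ gives $h(x)\ge e^{-2|x|}$. The inequality $1-e^{-u}\le2u/(2+u)$ gives $1-h(x)\le x^2\,\E(s+x^2/2)^{-1}$, and \eqref{eq:inv} completes (a). Since $h(\sqrt v)=\E e^{-v/s}$ is a Laplace transform, $f$ is increasing and concave. Differentiation gives
\[
h'(x)=-4xK_0(2|x|),\qquad h''(x)=4h(x)-4K_0(2|x|),\qquad f'(v)=\frac{2K_0(2\sqrt v)}{h(\sqrt v)}.
\]
The other claims follow from (a) and the standard expansions $K_0(x)=\log(1/x)+O(1)$ as $x\to0$ and $K_\nu(x)\sim\sqrt{\pi/(2x)}\,e^{-x}$ as $x\to\infty$.
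\end{proof}

Fix $i\ne j$ and let $R$ be the set of the other indices. On the event $\Theta_R\succ0$ define
\[
q_i=\Theta_{iR}\Theta_R^{-1}\Theta_{Ri},\quad
q_j=\Theta_{jR}\Theta_R^{-1}\Theta_{Rj},\quad
a=\Theta_{iR}\Theta_R^{-1}\Theta_{Rj},\quad
\chi=e^{-q_i-q_j}.
\]
Off this event set all four to zero. If $R$ is empty, $q_i=q_j=a=0$ and $\chi=1$. These variables do not involve $\theta_{ii},\theta_{jj},\theta_{ij}$, and $a^2\le q_iq_j$.

By taking a Schur complement, $\Theta\succ0$ exactly when $\Theta_R\succ0$ and the numbers $\theta_{ii}-q_i$ and $\theta_{jj}-q_j$ are positive with product greater than $(a-\theta_{ij})^2$. By lack of memory, the probability of this given all entries except $\theta_{ii},\theta_{jj}$ is $\chi h(a-\theta_{ij})$. Hence, if $ij\notin z$ and $\theta$ is an independent draw from the slab of $ij$,
\begin{equation}\label{eq:schur}
c_z=\E_z[\chi h(a)],\qquad c_{z+ij}=\E_z[\chi h(a-\theta)],\qquad
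\E_z^+[\varphi(a)]=\frac{\E_z[\chi h(a)\varphi(a)]}{c_z},
\end{equation}
for any $\varphi$ that is bounded below.

\subsection{Proof of Proposition \ref{prop:mono}}

By Khinchine's representation, a symmetric unimodal variable is the product of a uniform variable on $[-1,1]$ and an independent scale. Use this for every off-diagonal entry other than $\theta_{ij}$, and condition on the scales and on the diagonal. The set of values of $x=\theta_{ij}$ and of the uniform variables for which $\Theta\succ0$ is convex. Marginals of log-concave functions are log-concave \citep{prekopa}, so the conditional probability of $\Theta\succ0$ is log-concave in $x$.

Changing the sign of row and column $i$ preserves positive-definiteness and the law of the uniform variables, and it sends $x$ to $-x$. The conditional probability is therefore even. An even log-concave function is non-increasing in $|x|$, and averaging proves the first claim. For the second, apply the first to the pattern $z+ij$ to get $c_{z+ij}=\E c_{ij}(\theta_{ij})\le c_{ij}(0)=c_z$. \qed

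\subsection{Proof of Theorem \ref{thm:product}}

For real $a,x$ and $s\sim\mathrm{Exp}(1)$,
\[
\frac{h(a-x)+h(a+x)}2=\E\left[e^{-a^2/s}e^{-x^2/s}\cosh(2ax/s)\right]
\ge\E\left[e^{-a^2/s}e^{-x^2/s}\right]\ge h(a)h(x).
\]
The last step holds because two non-decreasing functions of $s$ have non-negative covariance. Since $\theta$ is symmetric and $\kappa_{ij}=\E h(\theta)$, \eqref{eq:schur} gives $c_{z+ij}\ge\kappa_{ij}c_z$. If $i$ and $j$ lie in different components, then $a=0$ because $\Theta_R^{-1}$ is block diagonal, and equality holds. Adding the edges one at a time to the empty pattern proves the product bound and its equality case.

Under \eqref{eq:model}, convexity of $v\mapsto h(\sqrt v)$ and Jensen's inequality give $\kappa_{ij}\ge h(r)$. Lemma \ref{lem:h}(a) and Bernoulli's inequality then give \eqref{eq:explicit}. \qed

\subsection{Proof of Corollary \ref{cor:margins}}

Regard $p(\Theta)$ as having the complete pattern, with the symmetric unimodal mixtures $\pi_{ij}$ as slabs. Let $\kappa^*=\PP_p(\theta_{ij}^2<\theta_{ii}\theta_{jj})\ge1-\eta\{1-h(r)\}$. Proposition \ref{prop:mono} gives $c_{ij}(x)\le c_{ij}(0)$, and Theorem \ref{thm:product} gives $c\ge\kappa^*c_{ij}(0)$. By Bayes' rule $d\pi_{ij}^+/d\pi_{ij}=c_{ij}/c\le1/\kappa^*$. Hence $\pi_{ij}\ge\kappa^*\pi_{ij}^+$, so the TV distance is at most $1-\kappa^*$, and Lemma \ref{lem:h}(a) gives the first bound.

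Given that the other edges form the pattern $z$, the probability of $z_{ij}=1$ under $p^+$ is $\eta\rho/(\eta\rho+1-\eta)$, where $\rho=c_{z+ij}/c_z\in[h(r),1]$. This lies between $h(r)\eta$ and $\eta$. \qed

\section{Section \ref{sec:control} proofs}

\subsection{The cost of one edge}

Let $\theta=r\xi$. For real $x$ define $g(x)=h(x)-\E h(x-\theta)$, so that by \eqref{eq:schur}
\begin{equation}\label{eq:diff}
c_z-c_{z+ij}=\E_z[\chi g(a)].
\end{equation}
Put $\beta=tL$ and $a_0=rL^7$.

\begin{lemma}\label{lem:g}
Let $\delta=C(\log L)/L+\E[\xi^2\I(|\xi|>L)]$, with $C$ large enough. For small $t$ we have $|g(x)|\le2\beta$ for all $x$, and $|g(x)-\beta|\le\delta\beta$ for $|x|\le a_0$.
\end{lemma}

\begin{proof}
Taylor's formula, $\E\theta=0$ and Lemma \ref{lem:h}(b) give
\[
g(x)=\E[\theta^2J]+O(t),\qquad J=\int_0^12(1-u)\log_+\{(x-u\theta)^{-2}\}\,du\ \ge0,
\]
where $\theta^2J$ is read as zero if $\theta=0$. We have
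\[
\log_+\{(x-u\theta)^{-2}\}\le L+\log_+(\xi^{-2})+\log_+\{(x/\theta-u)^{-2}\}
\]
and $\int_{\mathbb R}\log_+(u^{-2})\,du=4$, so $J\le L+\log_+(\xi^{-2})+8$. As $\xi^2\log_+(\xi^{-2})\le1$, it follows that $-Ct\le g(x)\le t(L+C)$ for all $x$. If $|x|\le a_0$ and $|\xi|\le L$, then $|x-u\theta|\le2rL^7$ and so $J\ge L-C\log L$. This gives $g(x)\ge(1-\delta)\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

By \eqref{eq:diff} and Lemma \ref{lem:g}, adding an edge to any pattern changes its probability of positive-definiteness by at most $2\beta$. Let $y\subset z$ and $ij\in z\setminus y$. Since $qe^{-q}\le1-e^{-q}$,
\[
\E_y[\chi q_i]\le\E_y\left[\I(\Theta_R\succ0)(1-e^{-q_i})\right]
=\PP_y(\Theta_R\succ0)-\PP_y(\Theta_{R\cup\{i\}}\succ0)\le2\beta d_i .
\]
For the last step, start with $i$ isolated, when the two probabilities agree, and add its edges one at a time. The same bound holds for $j$, so the Cauchy--Schwarz inequality gives $\E_y[\chi|a|]\le2\beta\sqrt{d_id_j}$.

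If $|a|\le a_0$ and $t$ is small, then $1-h(a)\le\delta$ by Lemma \ref{lem:h}(a), and so $|g(a)-\beta h(a)|\le2\delta\beta$. In all cases $|g(a)-\beta h(a)|\le3\beta$. Therefore
\[
|c_{y+ij}-(1-\beta)c_y|\le\E_y\big[\chi\,|g(a)-\beta h(a)|\big]
\le2\delta\beta+\frac{6\beta^2\sqrt{d_id_j}}{a_0}.
\]
Write $m=m_z$. We have $\sum_{ij\in z}\sqrt{d_id_j}\le(m\sum_{i<j}d_id_j)^{1/2}\le\sqrt2\,m^{3/2}$. Adding the edges of $z$ one at a time gives
\[
|c_z-(1-\beta)^m|\le2\delta\,m\beta+6\sqrt2\,(m\beta)^{3/2}L^{-13/2}.
\]
Fix $M\ge1$. As $t\to0$ we have $\delta\to0$, so $c_z-e^{-m\beta}\to0$ uniformly over patterns with $m\beta\le2M$.

Now suppose that $m\beta>2M$, so that $m\ge8$ for small $t$. If $d$ is the least positive degree, then $2m\ge d^2$. Deleting a vertex of that degree thus removes at most $\sqrt{2m}\le m/2$ edges. Repeating this, we reach an induced subgraph $y$ with $M<m_y\beta\le2M$. Principal submatrices of a positive-definite matrix are positive-definite, so $c_z\le c_y\le e^{-M}+o(1)$. Also $e^{-m\beta}\le e^{-M}$. The supremum in the theorem therefore has upper limit at most $e^{-M}$, and $M$ is arbitrary. \qed

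\subsection{Proof of Corollary \ref{cor:threshold}}

If $0<\lambda<\infty$, then $t\sim\lambda/(m\log m)$, so $L\sim\log m$ and $m\beta\to\lambda$. This gives (i). In (ii), $m_z/m\to1$ in probability, and Theorem \ref{thm:limit} gives $c=\E e^{-m_z\beta}+o(1)\to e^{-\lambda}$.

The positive-definite cone is convex and contains the diagonal part of $\Theta$, so $c_z$ is non-increasing in $r$. The cases $\lambda=0$ and $\lambda=\infty$ follow by comparison with finite positive $\lambda$. \qed

\section{Section \ref{sec:beyond} proofs}

\subsection{Proof of Proposition \ref{prop:interp}}

Let $v_i=td_i$, and let $D$ and $W$ be the diagonal and off-diagonal parts of a draw from $p(\cdot\mid z)$. For $u\in[0,1]$ put $\mathcal E_u=\diag\{\epsilon_i+(1-u)v_i\}$ and
\[
F_u(\Theta)=\I(\Theta\succ0)\exp\{-\tr(\mathcal E_u\Theta^{-1})\},\qquad
\Lambda(u)=\E F_u(D+\sqrt u\,W).
\]
Then $\Lambda(0)=\prod_ih(\sqrt{v_i+\epsilon_i})$ and $\Lambda(1)\le c_z$.

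Write $\Sigma=\Theta^{-1}$ and $M=\Sigma\mathcal E_u\Sigma$. On the cone, each derivative of $F_u$ is $F_u$ times a polynomial in the entries of $\Sigma$, and $F_u\le\exp(-\|\Sigma\|\min_i\epsilon_i)$. Hence $F_u$ is smooth on the space of all symmetric matrices, with bounded derivatives. This justifies the differentiations and integrations by parts below.

Let $\partial_{ij}$ denote the derivative in the entry $\theta_{ij}=\theta_{ji}$. For $i\neq j$ and $H=e_ie_j^\top+e_je_i^\top$, we have $\partial_{ij}\Sigma=-\Sigma H\Sigma$. It follows that $\partial_{ij}\tr(\mathcal E_u\Sigma)=-2M_{ij}$ and $\partial_{ij}^2\tr(\mathcal E_u\Sigma)=2\tr(MH\Sigma H)$. Therefore
\begin{align*}
\tfrac12\partial_{ij}^2F_u&=\left(2M_{ij}^2-2M_{ij}\Sigma_{ij}-M_{ii}\Sigma_{jj}-M_{jj}\Sigma_{ii}\right)F_u,\\
\partial_{ii}F_u&=M_{ii}F_u,\qquad\qquad
\partial_uF_u=t\sum_{ij\in z}(\Sigma_{ii}+\Sigma_{jj})F_u .
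\end{align*}
Let $\langle\varphi\rangle=\E[(\varphi F_u)(D+\sqrt uW)]/\Lambda(u)$. Because $\theta_{ii}\sim\mathrm{Exp}(1)$, we have $\E[\partial_{ii}\psi]=\E[\psi]$ for smooth $\psi$ with bounded derivatives that vanish at $\theta_{ii}=0$. Taking $\psi=F_u$ and $\psi=\Sigma_{jj}F_u$ gives
\begin{equation}\label{eq:ward}
\langle M_{ii}\rangle=1,\qquad\langle M_{ii}\Sigma_{jj}\rangle=\langle\Sigma_{jj}\rangle+\langle\Sigma_{ij}^2\rangle .
\end{equation}
Gaussian integration by parts gives $\Lambda'(u)=\E[\partial_uF_u+\frac t2\sum_{ij\in z}\partial_{ij}^2F_u]$. By \eqref{eq:ward}, the terms $\langle\Sigma_{ii}\rangle$ and $\langle\Sigma_{jj}\rangle$ cancel, leaving
\[
(\log\Lambda)'(u)=2t\sum_{ij\in z}\left\langle M_{ij}^2-M_{ij}\Sigma_{ij}-\Sigma_{ij}^2\right\rangle
\ge-\frac52\,t\sum_{ij\in z}\langle\Sigma_{ij}^2\rangle
=-\frac54\sum_i\sum_{j\sim i}t\langle\Sigma_{ij}^2\rangle .
\]
Finally $\sum_j\epsilon_j\langle\Sigma_{ij}^2\rangle\le\langle M_{ii}\rangle=1$, so the inner sum is at most $\max_{j\sim i}t/\epsilon_j$. Integrating over $u$ proves the first inequality. For the second, take $\epsilon_i=t$ and use $f(v)\le2\sqrt v$, from Lemma \ref{lem:h}(a). \qed

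\subsection{The law of a row under the truncated prior}

Let the slab be Gaussian, and let $y$ be any pattern, with neighbourhoods $N_i$. Write $\theta_i=(\theta_{ij})_{j\in N_i}$, $S_i=(\Theta_{-i}^{-1})_{N_i}$ and $Q_i=\theta_i^\top S_i\theta_i$.

\begin{lemma}\label{lem:row}
Under $p^+(\cdot\mid y)$, with $t$ small, the following hold.
\begin{enumerate}
\item[(a)] The variable $s_i=\theta_{ii}-Q_i=1/(\Theta^{-1})_{ii}$ is $\mathrm{Exp}(1)$, and is independent of the collection of all entries other than $\theta_{ii}$.
\item[(b)] Given $\Theta_{-i}$, we have $\theta_i\sim N(0,\Gamma_i)$ with $\Gamma_i=(t^{-1}I+2S_i)^{-1}$.
\item[(c)] $\E_y^+[t-(\Gamma_i)_{jj}]\le2t^2L$ for $j\in N_i$, and $\E_y^+Q_i\le tL|N_i|$.
\item[(d)] If $ij\notin y$, then $\E_y^+|a|\le tL\sqrt{|N_i||N_j|}$ and $\E_y^+a^2\le tL\min(|N_i|,|N_j|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\Theta_{-i}\succ0$, the density of $(s_i,\theta_i)$ is proportional to
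\[
\I(s_i>0)\exp\{-s_i-\theta_i^\top S_i\theta_i-\|\theta_i\|^2/(2t)\}.
\]
This proves (a) and (b).

For (c), we have $(\Gamma_i)_{jj}\ge1/(\Gamma_i^{-1})_{jj}$ and $(S_i)_{jj}\le(\Theta^{-1})_{jj}=1/s_j$. Hence $t-(\Gamma_i)_{jj}\le2t^2/(s_j+2t)$, and \eqref{eq:inv} gives the first bound. The second follows from $\E_y^+[Q_i\mid\Theta_{-i}]=\tr(\Gamma_iS_i)=\tr(tI-\Gamma_i)/(2t)$.

For (d), note that $q_i\le Q_i$, because eliminating one more index can only decrease a Schur complement. Thus $a^2\le Q_iQ_j$, which gives the first bound. For the second, let $x$ be the vector $\Theta_R^{-1}\Theta_{Rj}$, extended by a zero in coordinate $j$. It is a function of $\Theta_{-i}$, and $a=x_{N_i}^\top\theta_i$. We have $\Gamma_i\preceq S_i^{-1}$, and $S_i^{-1}$ is the Schur complement of $\Theta_{-i}$ onto $N_i$. Therefore
\[
\E_y^+[a^2\mid\Theta_{-i}]\le x_{N_i}^\top S_i^{-1}x_{N_i}\le x^\top\Theta_{-i}x=q_j\le Q_j .
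\]
Now apply (c), and then exchange $i$ and $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $t$ be small. Using the degrees of $z$, define
\[
v_i=td_i,\qquad\bar v_i=\min(v_i,1),\qquad\phi_i=\sqrt{v_i\bar v_i}=\min(v_i,\sqrt{v_i}),\qquad T=\sum_i\phi_i .
\]
Note that $\bar v_i\le\phi_i$. Call an edge $ij\in z$ \emph{heavy} if
\begin{equation}\label{eq:heavy}
\bar v_i\bar v_j>tL^{10},
\end{equation}
and \emph{light} otherwise. Let $y$ be the pattern of heavy edges, $N_i$ its neighbourhoods, and $w_i=t|N_i|\le v_i$. Let $\ell$ be the number of light edges. Steps 1 and 2 show that
\begin{equation}\label{eq:heavyresult}
-\log c_y=\sum_if(w_i)+O(T/L).
\end{equation}
In these two steps we discard the vertices that are isolated in $y$. This changes neither $c_y$ nor $\sum_if(w_i)$, and every remaining vertex has $\bar v_i>tL^{10}$.

\subsubsection*{Step 1: lower bound on $c_y$}

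Apply Proposition \ref{prop:interp} to $y$ with $\epsilon_i=\bar v_i/L^2\ge t$. By Lemma \ref{lem:h}(c),
\[
f(w_i+\epsilon_i)-f(w_i)\le f(\epsilon_i)\le\epsilon_i(L+C)\le C\phi_i/L .
\]
By \eqref{eq:heavy}, $t/\epsilon_j\le\bar v_iL^{-8}$ for $j\in N_i$. Hence $-\log c_y\le\sum_if(w_i)+CT/L$.

\subsubsection*{Step 2: upper bound on $c_y$}

We introduce auxiliary counts that carry little information about $\Theta$, but predict the amount subtracted from each $\theta_{ii}$ in a regularised Schur complement. Given these counts, the diagonal entries can be treated separately. In this step $\E$ denotes expectation under $p^+(\cdot\mid y)$ together with the auxiliary randomness.

\emph{Regularised inverses.}
Let $b_i=\phi_i/L\ge2t$ and $B=\diag(b_i)$. By \eqref{eq:heavy},
\begin{equation}\label{eq:b}
t/b_j\le\bar v_iL^{-9}\qquad(j\in N_i).
\end{equation}
Let $G=(\Theta+B)^{-1}$ and $G^{(i)}=(\Theta_{-i}+B_{-i})^{-1}$. Let $\widehat G^{(i)}$ be defined like $G$, but with $\theta_{ii}$ lowered to $Q_i$. The lowered matrix is positive semidefinite, $\widehat G^{(i)}\succeq G$, and $\widehat G^{(i)}$ does not involve $\theta_{ii}$. Each $H\in\{G,G^{(i)},\widehat G^{(i)}\}$ satisfies $HBH\preceq H\preceq B^{-1}$, with $B$ restricted to the relevant indices. With \eqref{eq:b}, this gives, for every index $j$ of $H$,
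\begin{equation}\label{eq:rowsum}
t\sum_{l\in N_i}H_{jl}^2\le\bar v_iL^{-9}H_{jj}.
\end{equation}
Put $A_i=(G^{(i)})_{N_i}$ and $\widetilde Q_i=\theta_i^\top A_i\theta_i\le Q_i$. Then
\begin{equation}\label{eq:x}
x_i:=1/G_{ii}=\theta_{ii}+b_i-\widetilde Q_i=s_i+b_i+(Q_i-\widetilde Q_i)\ge s_i+b_i .
\end{equation}
By \eqref{eq:inv} and $b_j\ge2t$, we obtain
\begin{equation}\label{eq:G}
\E G^{(i)}_{jj}\le\E G_{jj}\le L,\qquad\log G_{jj}\le L .
\end{equation}

\emph{Auxiliary counts.}
Let $\Pi_j$ be independent unit-rate Poisson processes, independent of $\Theta$. Put $\rho_j=b_j/L^2$ and
\[
Y_j=\Pi_j(\rho_jG_{jj}),\qquad
\omega_i=t\sum_{j\in N_i}\frac{Y_j}{\rho_j},\qquad
\widehat\omega_i=t\sum_{j\in N_i}\frac{\Pi_j(\rho_j\widehat G^{(i)}_{jj})}{\rho_j},\qquad
\Delta_i=|\widehat\omega_i-\widetilde Q_i| .
\]
Then $\omega_i\le\widehat\omega_i$, and $\Delta_i$ does not involve $\theta_{ii}$. We claim that
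\begin{equation}\label{eq:Delta}
\sum_i\E\Delta_i\le CT/L^3 .
\end{equation}
To prove this, we bound the four successive differences in the list
\[
\widehat\omega_i,\qquad t\sum_{j\in N_i}\widehat G^{(i)}_{jj},\qquad t\tr A_i,\qquad\tr(\Gamma_iA_i),\qquad\widetilde Q_i .
\]
We start with the second difference. Block inversion gives $\widehat G^{(i)}_{jj}-G^{(i)}_{jj}=(\widehat G^{(i)}_{ij})^2/\widehat G^{(i)}_{ii}$, so by \eqref{eq:rowsum} it lies in $[0,\bar v_iL^{-9}]$. With \eqref{eq:G}, this also gives $t\sum_{j\in N_i}\E\widehat G^{(i)}_{jj}\le2v_iL$.

The first difference is centred given $\Theta$. By \eqref{eq:b}, its second moment is
\[
t^2\sum_{j\in N_i}\E\widehat G^{(i)}_{jj}/\rho_j\le\bar v_iL^{-7}\cdot2v_iL=2\phi_i^2L^{-6}.
\]
The third difference is $\tr\{(tI-\Gamma_i)A_i\}$. Since $tI-\Gamma_i\succeq0$ and $0\preceq A_i\preceq B_{N_i}^{-1}$, it lies between $0$ and $\sum_{j\in N_i}\{t-(\Gamma_i)_{jj}\}/b_j$. By Lemma \ref{lem:row}(c), the sum over $i$ of its expectation is at most
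\[
\sum_j\frac{2tLw_j}{b_j}\le2L^2\sum_j\frac{t\phi_j}{\bar v_j}\le2TL^{-8}.
\]
The fourth difference is a centred Gaussian quadratic form given $\Theta_{-i}$, by Lemma \ref{lem:row}(b). Its conditional variance is $2\tr\{(\Gamma_iA_i)^2\}\le2t^2\tr(A_i^2)$. By \eqref{eq:rowsum} and \eqref{eq:G}, its second moment is at most $2\bar v_iL^{-9}\cdot v_iL=2\phi_i^2L^{-8}$. These four estimates prove \eqref{eq:Delta}.

\emph{Change of measure.}
Let $P_1$ be the joint law of $(\Theta,Y)$. Let $P_0$ be the law under which $\Theta\sim p(\cdot\mid y)$ and the $Y_j\sim\mathrm{Poisson}(\rho_j)$ are all independent. By the chain rule and \eqref{eq:G},
\begin{equation}\label{eq:KL}
KL(P_1\|P_0)=-\log c_y+\sum_j\rho_j\E[G_{jj}\log G_{jj}-G_{jj}+1]\le-\log c_y+2T/L .
\end{equation}
We shall apply the variational inequality $KL(P_1\|P_0)\ge\E_{P_1}X-\log\E_{P_0}e^X$ to
\[
X=\sum_i\left\{\omega_i-U_i(\theta_{ii}+b_i-\omega_i)\right\},\qquad
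U_i(u)=\frac{w_i}{\max(u,b_i)}+2(b_i-u)_++L\,\I(u<b_i).
\]
The variable $X$ is integrable under $P_1$, because the $\omega_i$ are. Splitting the integral at $b_i$, and using $b_i+w_i/b_i\ge2\sqrt{w_i}$ with Lemma \ref{lem:h}(a), we get
\[
\int_{\mathbb R}e^{-u-U_i(u)}du\le h(\sqrt{w_i})+te^{-b_i-w_i/b_i}\le(1+t)\,h(\sqrt{w_i}).
\]
Under $P_0$ and given $Y$, the $\omega_i$ are constants and the $\theta_{ii}$ are independent $\mathrm{Exp}(1)$. Substituting $u=\theta_{ii}+b_i-\omega_i$ therefore gives
\begin{equation}\label{eq:mgf}
\log\E_{P_0}e^X\le\sum_i\{b_i+t-f(w_i)\}\le2T/L-\sum_if(w_i).
\end{equation}

It remains to bound $\E_{P_1}X$ from below. By \eqref{eq:x}, $\theta_{ii}+b_i-\omega_i\ge x_i-\Delta_i$ and $U_i(x_i)=w_iG_{ii}$. Moreover $U_i$ is non-increasing, and $\sum_i\E\omega_i=\sum_jw_j\E G_{jj}$. Hence
\[
\E_{P_1}X\ge-\sum_i\E\left[U_i(x_i-\Delta_i)-U_i(x_i)\right].
\]
Condition on the Poisson processes and on all entries except $\theta_{ii}$. Then $\Delta_i$ is constant, and $x_i$ has a density bounded by one, by \eqref{eq:x} and Lemma \ref{lem:row}(a). For a bounded non-increasing $\psi$, the conditional mean of $\psi(x_i-\Delta_i)-\psi(x_i)$ is thus at most
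\[
\int_{\mathbb R}\{\psi(x-\Delta_i)-\psi(x)\}\,dx=\Delta_i(\sup\psi-\inf\psi).
\]
For a Lipschitz $\psi$, it is at most $\Delta_i$ times the Lipschitz constant. The first term of $U_i$ is bounded by $w_i/b_i\le L$ if $v_i\le1$, and has Lipschitz constant $w_i/b_i^2\le L^2$ if $v_i>1$. The second has Lipschitz constant $2$, and the third is bounded by $L$. By \eqref{eq:Delta},
\[
\E_{P_1}X\ge-(L^2+L+2)\sum_i\E\Delta_i\ge-CT/L .
\]
Together with \eqref{eq:KL} and \eqref{eq:mgf}, this gives $-\log c_y\ge\sum_if(w_i)-CT/L$, and completes the proof of \eqref{eq:heavyresult}.

\subsubsection*{Step 3: the light edges}

Restore all vertices and add the light edges to $y$ one at a time. Suppose that the current pattern is $y'\subset z$ and that $ij$ is added next. Since $\bar v_i\bar v_j\le tL^{10}<1$, at least one of $v_i,v_j$ is below one. Use the first bound of Lemma \ref{lem:row}(d) if both are at most one, and the second otherwise. In either case
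\[
\E_{y'}^+|a|\le L\sqrt{\bar v_i\bar v_j}\le rL^6 .
\]
Hence $|a|\le a_0$ with probability at least $1-1/L$ under $p^+(\cdot\mid y')$. On that event, Lemma \ref{lem:g} gives $g(a)/h(a)\ge g(a)\ge t(L-C\log L)$, because $\delta\le C(\log L)/L$ for a Gaussian slab. For every real $x$, Gaussian integration gives
\[
\E h(x-\theta)=\int_0^\infty(1+2t/s)^{-1/2}\,e^{-s-x^2/(s+2t)}\,ds\le e^{2t}h(x),
\]
so $g/h\ge1-e^{2t}\ge-3t$ everywhere. By \eqref{eq:schur},
\[
-\log\frac{c_{y'+ij}}{c_{y'}}\ge1-\frac{c_{y'+ij}}{c_{y'}}=\E_{y'}^+\left[\frac{g(a)}{h(a)}\right]\ge t(L-C\log L).
\]
In the other direction, Theorem \ref{thm:product} bounds the left side by $f(t)\le t(L+C)$. Put $\Xi=\sum_if(w_i)+\ell tL$. With \eqref{eq:heavyresult}, we have shown that
\begin{equation}\label{eq:cXi}
-\log c_z=\Xi+O(\ell t\log L+T/L).
\end{equation}

\subsubsection*{Step 4: comparison with $\Psi_z$}

For $0\le w<v$, concavity gives $f'(v)\le\{f(v)-f(w)\}/(v-w)\le f(v)/v$. Now $v_i-w_i$ is $t$ times the number of light edges at $i$, so Lemma \ref{lem:h}(c) yields
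\begin{equation}\label{eq:fdiff}
\sum_i\{f(v_i)-f(w_i)\}=t\sum_{ij\text{ light}}\left\{\log\frac1{\bar v_i\bar v_j}+O(1)\right\}.
\end{equation}
The term subtracted for the edge $ij$ in \eqref{eq:Psi} is $t\log\{1+t/(v_iv_j)\}$. Replacing $v_iv_j$ by $\bar v_i\bar v_j$ changes this logarithm by at most $\log2$, since $\bar v_i\bar v_j\ge t$ whenever the two products differ. The net contribution of a light edge to $\Psi_z-\sum_if(w_i)$ is therefore
\[
t\{-\log(t+\bar v_i\bar v_j)+O(1)\}=t\{L+O(\log L)\}.
\]
By \eqref{eq:heavy}, the terms subtracted for heavy edges total at most
\[
\sum_i\sum_{j\in N_i}\frac t{v_i}\cdot\frac t{v_j}\le\sum_i\bar v_iL^{-10}\le T/L .
\]
Hence
\begin{equation}\label{eq:PsiXi}
\Psi_z=\Xi+O(\ell t\log L+T/L).
\end{equation}
Finally, $\bar v_i\bar v_j\ge t^2$ on every edge, so Lemma \ref{lem:h}(c) and \eqref{eq:fdiff} give $T\le C\sum_if(v_i)\le C\,\Xi$. Also $\ell tL\le\Xi$. By \eqref{eq:cXi} and \eqref{eq:PsiXi}, both $-\log c_z$ and $\Psi_z$ equal $\{1+O((\log L)/L)\}\,\Xi$. For small $t$ this implies $\Xi\le2\Psi_z$, and the theorem follows. \qed

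\end{document}
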